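# A Sharp Worst-Case Loss Threshold for Diffeomorphic Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffeomorphic explanations are counterfactuals found by gradient ascent in the base space of a normalizing flow. We determine how small the flow's KL loss must be to guarantee that this ascent stays on the data manifold. Consider a Gaussian base in dimension $N$, a class probability that is $\beta$-smooth in the base space, and $T$ plain gradient steps with learning rate $\lambda$. The worst-case probability of ending outside the support of the data jumps from $0$ to $1$ at the loss $\exp(-(1+o(1))NE_T(\lambda\beta))$, where $E_T$ is explicit. This holds for fixed $\beta$ when $\lambda\beta$ stays below a constant less than $1$, $\tau=T\lambda\beta$ is bounded, and $N\tau^2\to\infty$. For small learning rates, $E_T$ tends to $\tau-1+e^{-\tau}$. The extremal flows have one additive coupling layer. A second construction shows that a loss of $e^{-cN}$ remains insufficient under dimension-independent bounds on any fixed number of derivatives of the flow.

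## 1. Introduction

A small push can produce a very improbable state. Set ten thousand clocks at random and then nudge every hand slightly towards twelve. No single clock looks unusual, but chance alone would practically never make so many hands lean the same way.

Dombrowski, Gerken & Kessel (2021) explain a classifier by gradient ascent in the base space of a normalizing flow. They argue that if the KL loss $\epsilon$ is small, the inverse metric induced by the flow suppresses directions normal to the data, so that the ascent stays on the data manifold. Their analysis leaves open how small $\epsilon$ has to be. The loss controls the flow at typical points of the base space. Gradient ascent, however, can treat the many noise coordinates of the flow like the clocks above and carry almost every data point into an exceptional set. We compute how small this set can be.

Our contributions are the following:

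- We prove a finite-step guarantee for every flow with Gaussian base, assuming that the objective is $\beta$-smooth and the learning rate is below $1/\beta$ (Theorem 1).
- We show that its exponent is asymptotically optimal, including the constant, in the range of parameters given in the abstract (Theorem 2). The examples use a logistic classifier and an arbitrarily thin data tube.
- We show that the exponential dependence on the dimension persists for flows with any fixed number of bounded derivatives. One such flow fails for all coordinatewise monotone Lipschitz classifiers of the manifold coordinates, at all sufficiently small learning rates (Theorem 3).

## 2. Counterfactuals in the Base Space

Let $X=Z=\mathbb R^N$, and let $\mu$ be the standard normal distribution on $Z$. A flow is a diffeomorphism $g:Z\to X$, and $q_X$ is the density of $g(z)$ for $z\sim\mu$. The data density $p_X$ has support $S$. We will use Theorem 3 of (Dombrowski et al., 2021), a consequence of $\log x\le x-1$:

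$$\mathrm{KL}(p_X,q_X)\le\epsilon\quad\Longrightarrow\quad q_X(X\setminus S)\le\epsilon. \tag{1}$$

Let $f:X\to[0,1]$ be the probability that the classifier assigns to the target class, and put $F=f\circ g$. Starting from $z^{(0)}=g^{-1}(x^{(0)})$, the method computes

$$z^{(t+1)}=z^{(t)}+\lambda\nabla F(z^{(t)}),\qquad x^{(t)}=g(z^{(t)}). \tag{2}$$

The counterfactual is the first iterate at which $f$ exceeds a chosen confidence. Probabilities in the theorems refer to $x^{(0)}\sim p_X$.

We measure derivatives by $\|D^jG\|=\sup_{|e|\le1}|\partial_e^jG|$, which for a Hessian is the spectral norm. We call $F$ *$\beta$-smooth* if it is $C^2$ and $\|D^2F\|\le\beta$ everywhere. The normalized learning rate and running time are

$$a=\lambda\beta,\qquad \tau=Ta.$$

## 3. Construction of the Flows

All our examples concern the tube $S=\mathbb R^n\times[-\delta,\delta]^{N-n}$ around a flat $n$-dimensional manifold. We write $x_\parallel$ for the first $n$ coordinates. Split $z=(y,v,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^m$, where $m=N-n-1$, and set

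$$g(y,v,w)=\big(sy+H(w),\ \sigma v+U(w),\ \sigma w\big),\qquad \sigma=\delta/N. \tag{3}$$

Here $s>0$, and $H:\mathbb R^m\to\mathbb R^n$ and $U:\mathbb R^m\to[0,\infty)$ are smooth. This is one additive coupling layer followed by a diagonal scaling (Dinh et al., 2014). The function $H$ will steer the noise coordinates $w$ into the rare set $\{U\ne0\}$, where $U$ lifts the point out of the tube.

As data density $p_X$ we take $q_X$ conditioned on $S$. The only error of the flow is then the mass that it places outside the tube.

**Lemma 1.** *Suppose that $\nu:=\mu(U\ne0)+2Ne^{-N^2/2}\le1/2$. Then:*

1. *$\operatorname{supp}p_X=S$, $\ p_X\le2q_X$, and $\mathrm{KL}(p_X,q_X)\le2\nu$.*
2. *If $f$ depends only on $x_\parallel$ and $|v^{(0)}|\le N$, then $\operatorname{dist}(x^{(t)},S)\ge U(w^{(t)})-2\delta$ for all $t$.*
3. *Wherever $U=0$, the inverse induced metric $\gamma^{-1}=Dg\,Dg^\top$ is*

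$$\gamma^{-1}=\begin{pmatrix}s^2I+DH\,DH^\top&0&\sigma DH\\0&\sigma^2&0\\\sigma DH^\top&0&\sigma^2I\end{pmatrix}.$$

Our choices of $s$, $H$ and $U$ will not depend on $\delta$. Thus, at all but a fraction $2\nu$ of the data, every entry of $\gamma^{-1}$ outside the tangential block vanishes as $\delta\to0$. This is the limiting behavior described in Theorem 2 of (Dombrowski et al., 2021). The matrix is not exactly block-diagonal, however, and its small mixed block is what moves $w$.

## 4. Theoretical Analysis

For $0<a<1$, define

$$E_T(a)=T\log\frac1{1-a}-\operatorname{artanh}(a)\sum_{t=0}^{T-1}(1+a)^{-t}. \tag{4}$$

In Supplement A.3 we check that

$$\frac{\tau^2}{2(1+\tau)}\le E_T(a)\le\frac{\tau^2}{2(1-a^2)}. \tag{5}$$

We begin with the guarantee, which is proved in Supplement A.2.

**Theorem 1.** *Let $p_X$ be any data density and $g$ any flow with $\mathrm{KL}(p_X,q_X)\le\epsilon$. Let $F$ be $\beta$-smooth and $a<1$. Then for every $\xi>0$,*

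$$\Pr\big[x^{(T)}\notin S\big]\le\sqrt{\frac\epsilon2}+\frac1{\xi^2}+\epsilon\exp\Big(NE_T(a)+\frac{\tau^2}{2\beta}+\xi\,C_{a,\beta}\,\tau\sqrt N\Big),$$

*where $C_{a,\beta}=(2+3/\sqrt\beta)\operatorname{artanh}(a)/a$. With the last term multiplied by $T$, the bound holds for the event that any of $x^{(1)},\dots,x^{(T)}$ lies outside $S$.*

The first term of (4) is what one gets if every step contracts every direction by the factor $1-a$. This can happen for individual starting points, but not for typical ones: a map that moves points only a short distance must expand somewhere in order to contract elsewhere. The second term is the cost of this expansion. The next result, proved in Supplement A.3, shows that there is no further cost.

**Theorem 2.** *Fix $n\ge1$, $\beta,\tau_0>0$ and $a_0,\eta\in(0,1)$, and let $f(x)=1/(1+e^{-x_1})$. There is a constant $C$ with the following property. Whenever $a\le a_0$, $\tau\le\tau_0$, $N\tau^2\ge C$ and $\delta\in(0,1]$, there is a flow (3), with its data density, such that:*

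1. *$\|Dg\|,\|D^2g\|\le C$ everywhere, and $F$ is $\beta$-smooth.*
2. *$\mathrm{KL}(p_X,q_X)\le\exp\big(-(1-\eta)NE_T(a)\big)$.*
3. *With probability at least $1-\eta$, every iterate $x^{(t)}$ with $t\ge T$ has distance at least $\tau^2-2\delta$ from $S$, and the counterfactual for any confidence in $[2/3,1)$ exists and is one of these iterates.*

To combine the two theorems, let $W$ be the supremum of $\Pr[x^{(T)}\notin S]$ over all data densities, flows and classifiers in dimension $N$ with loss at most $\epsilon$ and $\beta$-smooth $F$.

**Corollary.** *Fix $\beta$, $\tau_0$ and $a_0<1$. Along any sequence of parameters $(N,T,\lambda,\epsilon)$ with $a\le a_0$, $\tau\le\tau_0$ and $N\tau^2\to\infty$,*

$$W\to0\ \text{ if }\ \liminf\frac{\log(1/\epsilon)}{NE_T(a)}>1,\qquad W\to1\ \text{ if }\ \limsup\frac{\log(1/\epsilon)}{NE_T(a)}<1.$$

The third derivatives of the flows in Theorem 2 grow with $N$. One might therefore hope that bounds on higher derivatives remove the exponential dependence on the dimension. In Supplement A.5 we show that they do not.

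**Theorem 3.** *Fix $n\ge1$, $k\ge2$ and $\Delta\in(0,1]$. There are $c,C>0$ such that, for all large $N$ and all $\delta\in(0,1]$, some flow (3) and its data density satisfy*

$$\|D^jg\|\le C\quad(1\le j\le k),\qquad \mathrm{KL}(p_X,q_X)\le e^{-cN},$$

*and the following holds on a set of starting points of probability at least $1-e^{-cN}$. For every $C^1$ classifier $f$ that depends only on $x_\parallel$ and is monotone in each coordinate, every $\lambda$ with $\lambda\operatorname{Lip}(f)\le c$, and every $t$,*

$$\|x^{(t)}_\parallel-x^{(0)}_\parallel\|_\infty\ge\Delta\quad\Longrightarrow\quad\operatorname{dist}(x^{(t)},S)\ge1-2\delta.$$

This covers every logistic regression on the manifold coordinates. From these starting points, any counterfactual that changes a feature by $\Delta$ lies far outside a thin tube.

## 5. Examples

**One step:** For $T=1$, the leading-order threshold is $(1-a^2)^{N/2}$. For $a=1/2$ and the $64\times64$ color images used in (Dombrowski et al., 2021), this expression is about $10^{-768}$.

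**Small learning rates:** As $a\to0$ with $\tau$ fixed, $E_T(a)\to\tau-1+e^{-\tau}$. Taking many small steps therefore does not remove the exponential requirement.

**Larger losses:** Suppose that $1\ll\log(1/\epsilon)\ll N$. By (5) and the corollary, the guarantee for $x^{(T)}$ ends at the running time

$$\tau=(1+o(1))\sqrt{\frac{2\log(1/\epsilon)}N}.$$

The first term of (4) alone would only certify times of order $\log(1/\epsilon)/N$.

**Helix:** For $n=1$, apply the shear $x\mapsto x+\sin(x_1)e_2+\cos(x_1)e_3$ to both the flow and the data. The loss and $F$ are unchanged, derivatives stay bounded, and distances change by a factor of at most $2$. Theorems 2 and 3 thus carry over, with halved distances, to a tube around a helix.

## 6. Related Works

The starting point of this work is (Dombrowski et al., 2021). Its analysis was extended to autoencoders and GANs in (Dombrowski et al., 2022), and to diffusion and flow-matching models in (Winkler et al., 2026). These analyses describe a step through the induced metric, to first order in the learning rate. (Tang et al., 2024) observe experimentally that optimizing the noise of a diffusion model can lead outside the support of the data, and attribute this to regions of low Gaussian probability. They use the same smoothness assumption as we do, in order to show that the reward improves. Our results determine how improbable the regions reached can be.

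Tracking the entropy of gradient descent through its Jacobian is due to (Maclaurin et al., 2015), see also (Bruna & Mallat, 2018). (Lee et al., 2016) use the invertibility of a gradient step to show that null sets are avoided. The closest quantitative result we know is a lemma of (Mohtashami et al., 2022), which bounds the probability of hitting a small set using the Jacobian estimate $2^{-TN}$ for $a\le1/2$. This corresponds to the first term of (4). To our knowledge, the second term and the matching examples are new. Our use of the Gaussian divergence in a change of variables follows (Ramer, 1974; Cruzeiro, 1983).

The proof of Theorem 3 borrows two ideas. A random function in high dimension has a gradient much larger than its value, as exploited for adversarial examples by (Bartlett et al., 2021). Sparse random defects can be grouped into well-separated islands at increasing scales (Gács, 1986; Durand et al., 2012).

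## 7. Conclusion

For smooth objectives and plain gradient ascent, a small training loss does keep diffeomorphic explanations on the data manifold, and we have found the asymptotically exact exponent of the loss required. For a running time of order one, this loss is exponentially small in the ambient dimension, even if the data manifold is a line.

These are worst-case results. They do not say that flows trained in practice fail, but they show that an explanation of their success must use more than the loss, the thinness of the tube, and operator-norm bounds on finitely many derivatives of $g$. We have not treated adaptive optimizers such as Adam, nor determined the best constant $c$ in Theorem 3.

## A. Proofs

### A.1. Proof of Lemma 1

If $U(w)=0$ and all coordinates of $(v,w)$ have modulus at most $N$, then $g(z)\in S$. Hence $q_X(S)\ge1-\nu$. The first claim follows because $q_X>0$ and $\mathrm{KL}(p_X,q_X)=-\log q_X(S)$.

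If $f$ depends only on $x_\parallel$, then $F$ does not depend on $v$, so $v$ never changes. Thus $x^{(t)}_{n+1}\ge U(w^{(t)})-\delta$, which gives the second claim. Since $U\ge0$, its gradient vanishes wherever $U$ does. The third claim follows by differentiating (3). $\square$

### A.2. Proof of Theorem 1

For a unit vector $e$ and $r>0$, Taylor's theorem gives

$$1\ge F(z+re)-F(z-re)\ge2r\,\partial_eF(z)-\beta r^2.$$

Taking $r=\beta^{-1/2}$ shows that $|\nabla F|\le\sqrt\beta$. Let $\Phi_t$ be the map $z^{(0)}\mapsto z^{(t)}$, and put $u_t(z)=\Phi_t(z)-z$. For $t\le T$ we have $|u_t|\le t\lambda\sqrt\beta\le R:=\tau/\sqrt\beta$.

Each step is the identity plus a contraction, so $\Phi_t$ is a $C^1$ diffeomorphism. With $M_t=D\Phi_t$ and $A_t=\lambda\,(D^2F)\circ\Phi_t$,

$$M_{t+1}=(I+A_t)M_t,\qquad\|M_t\|\le(1+a)^t,\qquad\|M_t-I\|\le(1+a)^t-1.$$

**The Jacobian of one step.** Put $c=\operatorname{artanh}(a)/a\ge1$ and $B_t=A_t+aI$. The matrix $B_t$ is positive semidefinite. By concavity, $\log(1+x)\ge\log(1-a)+c(x+a)$ on $[-a,a]$. Summing over the eigenvalues of $A_t$ gives

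$$\log\det(I+A_t)\ge N\log(1-a)+c\operatorname{tr}B_t. \tag{6}$$

To bound the trace, consider the vector field

$$V_t=(1+a)^{-t}\big(u_{t+1}-(1-a)u_t\big).$$

Its Jacobian is

$$DV_t=(1+a)^{-t}(B_tM_t-aI)=(1+a)^{-t}\big(A_tM_t+a(M_t-I)\big).$$

Hence $\|DV_t\|\le2a$. Also $|V_t|\le(1+a)^{-t}(1+ta)\lambda\sqrt\beta\le\lambda\sqrt\beta$. Since $B_t$ is positive semidefinite, $\operatorname{tr}(B_tM_t)\le\|M_t\|\operatorname{tr}B_t$. Therefore

$$\operatorname{tr}B_t\ge(1+a)^{-t}\operatorname{tr}(B_tM_t)=aN(1+a)^{-t}+\operatorname{div}V_t.$$

Inserting this in (6) and summing over the steps, we obtain the pointwise bound

$$-\log\det M_t\le NE_t(a)-c\sum_{i<t}\operatorname{div}V_i. \tag{7}$$

**The divergences are typically small.** Write $\nabla^*V=z\cdot V-\operatorname{div}V$. For a $C^1$ field with $V$ and $DV$ bounded, Gaussian integration by parts gives

$$\mathbb E_\mu(\nabla^*V)^2=\mathbb E_\mu|V|^2+\mathbb E_\mu\operatorname{tr}\big((DV)^2\big),$$

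see (Nualart, 2006, Proposition 1.3.1). Thus $\|\nabla^*V_i\|_{L^2(\mu)}\le\lambda\sqrt\beta+2a\sqrt N$. The function

$$Y(z)=c\sum_{i<T}|\nabla^*V_i(z)|+(1+c)R|z|$$

consequently satisfies

$$\|Y\|_{L^2(\mu)}\le c(R+2\tau\sqrt N)+(1+c)R\sqrt N\le C_{a,\beta}\,\tau\sqrt N.$$

The set $\Omega=\{Y\le\xi C_{a,\beta}\tau\sqrt N\}$ therefore has $\mu(\Omega)\ge1-\xi^{-2}$.

**Change of variables.** Let $\ell_t=-\log\det M_t+z\cdot u_t+|u_t|^2/2$. The quantity $E_t(a)$ increases with $t$. By (7), for all $t\le T$,

$$\ell_t\le NE_T(a)+R^2/2+Y.$$

Let $O=g^{-1}(X\setminus S)$. By (1) and the substitution $z\mapsto\Phi_t(z)$,

$$\epsilon\ge\mu(O)=\int_{\Phi_t^{-1}(O)}e^{-\ell_t}\,d\mu\ge\mu\big(\Omega\cap\Phi_t^{-1}(O)\big)\,e^{-NE_T(a)-R^2/2-\xi C_{a,\beta}\tau\sqrt N}.$$

Use this for $t=T$, or sum it over $1\le t\le T$, and add $\mu(Z\setminus\Omega)$. This bounds the probabilities for $x^{(0)}\sim q_X$. By Pinsker's inequality, passing to $p_X$ costs at most $\sqrt{\epsilon/2}$. $\square$

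### A.3. Proof of Theorem 2

We first record some properties of the exponent. Equation (4) can be rewritten as

$$E_T(a)=\sum_{t<T}\Big[-\tfrac12\log(1-a^2)+\operatorname{artanh}(a)\big(1-(1+a)^{-t}\big)\Big]. \tag{8}$$

The bounds (5) follow from

$$a^2\le-\log(1-a^2)\le\frac{a^2}{1-a^2},\qquad a\le\operatorname{artanh}a\le\frac a{1-a^2},\qquad\frac{ta}{1+\tau}\le1-(1+a)^{-t}\le ta.$$

The first two lower bounds and the concavity of $a\mapsto1-(1+a)^{-t}$ also give $aE_T'(a)\le2E_T(a)/(1-a^2)$. Hence

$$E_T(b)\ge(b/a)^{2/(1-a_0^2)}E_T(a)\qquad(0<b\le a\le a_0). \tag{9}$$

Before constructing the flow, we analyze a single clock. For $0<\zeta<1/10$, choose a smooth, even, $2$-periodic function $h''$ that is nonincreasing on $[0,1]$, equals $1$ on $[0,\frac12-\zeta]$, and satisfies $h''(1-\theta)=-h''(\theta)$. Integrate it with $h(0)=h'(0)=0$. Then $h$ is even and $2$-periodic, and $0\le h\le1/4$. On $[0,1]$, the function $h'$ is concave, takes values in $[0,1/2]$, and vanishes at both ends.

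For $0<b<1$, the map $\Theta_b(\theta)=\theta+bh'(\theta)$ is an odd increasing diffeomorphism of $\mathbb R$. It commutes with translation by $2$ and preserves $[0,1]$. Put $\rho_t=(\Theta_b^{-t})'$. This function is even and $2$-periodic. On $[0,1]$ it is the density of $\Theta_b^t(\theta)$ for uniform $\theta$.

**Lemma 2.** *Each $\rho_t$ is nondecreasing on $[0,1]$, and*

$$J:=\int_0^1\log\rho_T\big(\Theta_b^T(\theta)\big)\,d\theta\ge(1-6\zeta)E_T(b).$$

*Proof.* On $[0,1]$, the map $\Theta_b^t$ is increasing and concave, so its inverse is convex. This proves the first claim.

Let $L=-\log(1+bh'')$, which is also nondecreasing on $[0,1]$. The chain rule gives $J=\sum_{t<T}\int_0^1L\rho_t$. Since $\int_0^1\rho_t=1$,

$$\int_0^1L\rho_t=\int_0^1L+\iint_{0\le\theta'<\theta\le1}\big(L(\theta)-L(\theta')\big)\big(\rho_t(\theta)-\rho_t(\theta')\big)\,d\theta'd\theta.$$

By the symmetry of $h''$, the first term equals $-\int_0^{1/2}\log(1-b^2h''^2)$, which is at least $-(\frac12-\zeta)\log(1-b^2)$.

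The integrand of the second term is nonnegative, so we may restrict to $\theta'\le\frac12-\zeta$ and $\theta\ge\frac12+\zeta$. There $L(\theta)-L(\theta')=2\operatorname{artanh}b$ and $\rho_t(\theta')=(1+b)^{-t}$. The function $\rho_t-(1+b)^{-t}$ is nondecreasing, vanishes on $[0,\frac12-\zeta]$, and has integral $1-(1+b)^{-t}$. At least a fraction $(1-2\zeta)/(1+2\zeta)$ of this integral therefore comes from $[\frac12+\zeta,1]$. The second term is thus at least

$$\frac{(1-2\zeta)^2}{1+2\zeta}\operatorname{artanh}(b)\big(1-(1+b)^{-t}\big).$$

The prefactor is at least $1-6\zeta$. Summing over $t$ and comparing with (8) proves the lemma. $\square$

*Proof of Theorem 2.* Fix $\zeta<1/10$ so small that $\zeta\tau_0\le4$, $4\zeta^2\le\eta$, and

$$(1-6\zeta)(1-2\zeta)(1-\zeta)^{1+4/(1-a_0^2)}\ge1-\eta/2.$$

Constants in $O(\cdot)$ depend only on the parameters fixed in the theorem. Since $\tau\le\tau_0$, taking $N\tau^2$ large makes $N$ large, and we may assume $m\ge(1-\zeta)N$. Set $b=(1-\zeta)^2a$. Lemma 2, (9) and (5) give

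$$(1-2\zeta)mJ\ge(1-\eta/2)NE_T(a),\qquad J\ge\frac{\tau^2}{4(1+\tau_0)}. \tag{10}$$

**The flow.** Define

$$s=\zeta\min(\zeta,\sqrt\beta),\qquad\omega^2=4(1-\zeta)\beta/\zeta,\qquad\theta_i=\omega\sqrt m\,w_i.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1-2\zeta]$ and to $1$ on $[1-\zeta,\infty)$. In (3), take $H=(H_1,0,\dots,0)$ and

$$H_1=\frac\zeta m\sum_{i=1}^mh(\theta_i),\qquad K=\frac1m\sum_{i=1}^m\log\rho_T(\theta_i),\qquad U=\tau^2\chi(K/J).$$

**Smoothness.** We have $|\nabla H_1|^2\le\zeta^2\omega^2/4\le\zeta\beta$. The Hessian of $H_1$ is diagonal with norm at most $\zeta\omega^2=4(1-\zeta)\beta$. The logistic function $\psi$ satisfies $|\psi''|\le\psi'\le1/4$. Since $F=\psi(sy_1+H_1)$,

$$\|D^2F\|\le(1-\zeta)\beta+\tfrac14(s^2+\zeta\beta)\le\beta.$$

Next, for $t\le T$,

$$\log\rho_t=-\sum_{j=1}^t\log\big(1+b\,h''\circ\Theta_b^{-j}\big).$$

This shows that $\log\rho_t=O(\tau)$, so $\rho_t=O(1)$. Differentiating once gives $(\log\rho_t)'=O(\tau)$, so $\rho_t'=O(1)$. Differentiating again gives $(\log\rho_t)''=O(\tau)$. It follows that $|\nabla K|$ and $\|D^2K\|$ are $O(\tau)$. By (10), $|\nabla U|$ and $\|D^2U\|$ are $O(1)$. This proves the first claim.

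**The loss.** Let $\bar\theta_i=\operatorname{dist}(\theta_i,2\mathbb Z)\in[0,1]$. Under $\mu$, these variables are independent. By Poisson summation their density is

$$1+2\sum_{l\ge1}e^{-\pi^2l^2\omega^2m/2}\cos(\pi l\theta),$$

which is at most $1+1/(2m)$ for large $m$. Every event determined by the $\bar\theta_i$ therefore has at most twice the probability that it has for independent uniform variables.

For uniform variables, $\mathbb E\,e^{mK}=(\int_0^1\rho_T)^m=1$. Markov's inequality and (10) give

$$\mu(U\ne0)\le\mu\big(K>(1-2\zeta)J\big)\le2e^{-(1-\eta/2)NE_T(a)}.$$

By (5), $NE_T(a)$ is $O(N)$ and is large when $N\tau^2$ is large. The second claim now follows from Lemma 1.

**The trajectories.** Suppose that the starting point satisfies

$$|sy_1|\le\zeta,\qquad|v|\le N,\qquad\frac1m\sum_i\log\rho_T\big(\Theta_b^T(\bar\theta_i)\big)\ge(1-\zeta)J. \tag{11}$$

The first condition fails with $\mu$-probability at most $\zeta^2$. For uniform variables, the summands in the third have mean $J$ and size $O(\tau)$. By Chebyshev's inequality and (10), it fails with $\mu$-probability $O(1/(N\tau^2))$. Since $p_X\le2q_X$, a data point satisfies (11) with probability at least $1-\eta$ once $N\tau^2$ is large.

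In our coordinates, the update (2) reads

$$sy_1^{(t+1)}=sy_1^{(t)}+\lambda s^2\psi'(x_1^{(t)}),\qquad\bar\theta_i^{(t+1)}=\Theta_{b_t}(\bar\theta_i^{(t)}),$$

where $b_t=4(1-\zeta)a\,\psi'(x_1^{(t)})\in(0,1)$. During the first $T$ steps, $sy_1$ moves by at most $\tau s^2/(4\beta)\le\zeta$. Hence $|x_1^{(t)}|\le3\zeta$ for $t\le T$. As $4\psi'(x)\ge1-x^2/4$, we get $b_t\ge b$ for these $t$.

On $[0,1]$, $\Theta_b(\theta)$ is nondecreasing in both $b$ and $\theta$, and it is at least $\theta$. Therefore $\bar\theta_i^{(t)}\ge\Theta_b^T(\bar\theta_i^{(0)})$ for all $t\ge T$. Since $\rho_T$ is nondecreasing, (11) gives $K(w^{(t)})\ge(1-\zeta)J$, and so $U(w^{(t)})=\tau^2$. Lemma 1 gives the distance bound.

Finally, $f(x^{(t)})\le\psi(3\zeta)<2/3$ for $t\le T$. The sequence $y_1^{(t)}$ is increasing. If it were bounded, its increments would be bounded away from zero, which is impossible. Thus $f(x^{(t)})\to1$, and every confidence in $[2/3,1)$ is first exceeded after step $T$. $\square$

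### A.4. Proof of the Corollary

By (5), $NE_T(a)$ is of order $N\tau^2$. For the first statement, apply Theorem 1 with $\xi=(N\tau^2)^{1/4}$. The argument of the exponential is then $(1+o(1))NE_T(a)$, so all three terms tend to zero. For the second, apply Theorem 2 with $\delta=\min(1,\tau^2/3)$ and arbitrarily small $\eta$. $\square$

### A.5. Proof of Theorem 3

We first construct a uniformly smooth function that is small, but has a large gradient, outside an exponentially rare set.

**Lemma 3.** *For every $k\ge2$ there is $B\ge1$ with the following property. For all $d\ge1$ and $\kappa\in(0,1/2]$, there is a smooth $Q:\mathbb R^d\to\mathbb R$ with $\|D^jQ\|\le B$ everywhere for $0\le j\le k$, such that*

$$\{|Q|>\kappa\}\cup\{|\nabla Q|<1/2\}$$

*has standard Gaussian measure at most $5e^{-\kappa^2d/2}$.*

*Proof.* We use two facts about centered, separable, almost surely bounded Gaussian processes (Adler & Taylor, 2007, Chapter 2).

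- *Sudakov–Fernique:* a process with smaller increment variances has a smaller expected supremum.
- *Borell–TIS:* if all variances are at most $V$, the supremum exceeds its mean by $r>0$ with probability at most $e^{-r^2/(2V)}$.

Constants $C$ in this proof depend only on $k$. Let $G$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|w-w'|^2/2}$. At each point, $G(w)\sim\mathcal N(0,1)$ and $\nabla G(w)\sim\mathcal N(0,I_d)$. We will cut off $G/\sqrt d$ near the places where its derivatives are large.

**Local bounds.** Put

$$M(w)=\max_{0\le j\le k}\ \sup_{|w'-w|\le1,\ |e|\le1}|\partial_e^jG(w')|.$$

For $w,w',e,e'$ in the unit ball and $j\le k$,

$$\mathbb E\big(\partial_e^jG(w)-\partial_{e'}^jG(w')\big)^2\le C\big(|w-w'|^2+|e-e'|^2\big).$$

The constant is independent of $d$ because the four vectors lie in a subspace of dimension at most four, on which the covariance has the same form. Comparison with a linear Gaussian process in $(w,e)$, together with symmetry and stationarity, gives $\mathbb EM(w)\le C\sqrt d$ for all $w$.

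Differentiating the covariance also gives, for all $w,w'$, all $|e|,|e'|\le1$ and $j,j'\le k$,

$$\big|\operatorname{Cov}\big(\partial_e^jG(w),\partial_{e'}^{j'}G(w')\big)\big|\le Ce^{-|w-w'|^2/4}. \tag{12}$$

**Large values are sparse.** Let $\Lambda$ be a maximal $1$-separated subset of $\mathbb R^d$. A ball of radius $r$ contains at most $(2r+1)^d$ of its points. Put $r_l=100^{l+1}$. For a constant $A$ to be chosen, define

$$\Lambda_0=\{w\in\Lambda:M(w)>A\sqrt d\},$$

$$\Lambda_{l+1}=\{w\in\Lambda_l:\ r_l\le|w-w'|\le10r_l\text{ for some }w'\in\Lambda_l\}.$$

A *$0$-pattern* is a point of $\Lambda$, which is also its root. An *$(l+1)$-pattern* with root $w$ consists of two $l$-patterns with roots $w$ and $w'$, where $r_l\le|w-w'|\le10r_l$. Every point of $\Lambda_l$ is the root of an $l$-pattern whose $2^l$ points all lie in $\Lambda_0$.

The largest number $n_l$ of $l$-patterns with a given root satisfies $n_0=1$ and $n_{l+1}\le(21r_l)^dn_l^2$. Since $\sum_l2^{-l}\log(21r_l)<\infty$, we have $n_l\le e^{C2^ld}$.

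An $i$-pattern lies within $\sum_{j<i}10r_j\le r_i/9$ of its root. The unit neighborhoods of the two halves of an $(i+1)$-pattern are therefore at least $r_i/2$ apart. For a fixed $l$-pattern $\mathcal P$, the sum $\sum_{w\in\mathcal P}M(w)$ is the supremum of a Gaussian process, indexed by one signed derivative near each point. By (12), its variances are at most

$$C2^l\Big(1+\sum_{i<l}2^ie^{-r_i^2/16}\Big)\le C2^l.$$

By Borell–TIS, the probability that $\mathcal P\subset\Lambda_0$ is at most $\exp(-(A-C)^22^ld/C)$ when $A>C$. There are at most $(9r_l)^dn_l\le e^{C2^ld}$ patterns with root within $4r_l$ of a given point. Choosing $A=A(k)$ large, we obtain

$$\Pr\big[\operatorname{dist}(w,\Lambda_l)\le4r_l\big]\le e^{-2^ld}\qquad(w\in\mathbb R^d,\ l\ge0). \tag{13}$$

By Borel–Cantelli, almost surely $\operatorname{dist}(0,\Lambda_l)>4r_l$ for all large $l$. In particular, $\bigcap_l\Lambda_l=\emptyset$.

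**The cutoff.** Let $\Gamma_l$ be a maximal $r_l$-separated subset of $\Lambda_l\setminus\Lambda_{l+1}$. By the definition of $\Lambda_{l+1}$, its points are in fact more than $10r_l$ apart. Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[9,\infty)$, and set

$$\Psi_l(w)=1-\sum_{w'\in\Gamma_l}\phi\big(|w-w'|^2/r_l^2\big),\qquad\Psi=\prod_{l\ge0}\Psi_l,\qquad Q=\Psi G/\sqrt d.$$

The summands in $\Psi_l$ have disjoint supports, so $0\le\Psi_l\le1$ and $\|D^j\Psi_l\|\le Cr_l^{-j}$ for $1\le j\le k$. For large $l$, $\Psi_l=1$ on the ball of radius $r_l$ about the origin, so the product is locally finite. Since $\sum_lr_l^{-1}<1$, the Leibniz rule gives $\|D^j\Psi\|\le C$.

Every point of $\Lambda_0$ lies within $r_l$ of $\Gamma_l$ for some $l$. Hence $\Psi$ vanishes on a neighborhood of the closed unit ball around it. Now take any $w\in\mathbb R^d$ and a point of $\Lambda$ within distance $1$. If that point is in $\Lambda_0$, then $Q=0$ near $w$. Otherwise $\|D^jG(w)\|\le A\sqrt d$ for all $j\le k$. In both cases $\|D^jQ(w)\|\le B$, where $B$ depends only on $k$.

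**Choice of a realization.** Call $w$ exceptional if $\operatorname{dist}(w,\Lambda_l)\le4r_l$ for some $l$, if $|G(w)|>\kappa\sqrt d$, or if $|\nabla G(w)|<\sqrt d/2$. By (13) and the Gaussian and chi-squared tail bounds, a fixed $w$ is exceptional with probability at most

$$2e^{-d}+2e^{-\kappa^2d/2}+e^{-d/4}\le5e^{-\kappa^2d/2}.$$

By Fubini's theorem, there is a realization for which the cutoff construction works and the exceptional set has at most this Gaussian measure. Near every other point $w$ we have $\Psi=1$, so $|Q(w)|\le\kappa$ and $|\nabla Q(w)|\ge1/2$. $\square$

*Proof of Theorem 3.* Take $B$ from Lemma 3, and set

$$\alpha_*=\frac\Delta{4B^2},\qquad\kappa=\frac{\alpha_*}{96},\qquad d=\lfloor m/n\rfloor.$$

Let $Q$ be the corresponding function. Choose $n$ disjoint blocks $w_{[1]},\dots,w_{[n]}$ of $d$ coordinates of $w$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. In (3), take

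$$s=1,\qquad H_i(w)=Q(w_{[i]}),\qquad U(w)=\sum_{i=1}^n\chi\big(Q(w_{[i]})/\kappa\big).$$

The derivative bounds follow from the chain rule. Call a starting point good if $|v|\le N$ and every block satisfies $|Q|\le\kappa$ and $|\nabla Q|\ge1/2$. At good points $U=0$. By Lemmas 1 and 3, both the loss and the data probability of a point that is not good are at most $e^{-cN}$ for large $N$. We may assume $c\le1/B$.

Start at a good point, and suppose that $|x_i^{(t)}-x_i^{(0)}|\ge\Delta$ for some $i\le n$. Write $u=w_{[i]}$. The update (2) reads

$$y_i^{(j+1)}=y_i^{(j)}+\alpha_j,\qquad u^{(j+1)}=u^{(j)}+\alpha_j\nabla Q(u^{(j)}),\qquad\alpha_j=\lambda\,\partial_if(x^{(j)}).$$

The $\alpha_j$ have a common sign and $|\alpha_j|\le1/B$. After changing the signs of $y_i$ and $Q$ if necessary, we may assume that they are nonnegative. Put $\Sigma_j=\sum_{l<j}\alpha_l$. Then $|u^{(j)}-u^{(0)}|\le B\Sigma_j$, so

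$$\Delta\le(1+B^2)\Sigma_t,\qquad|\nabla Q(u^{(j)})|\ge\tfrac12-B^2\Sigma_j.$$

The first inequality gives $\Sigma_t\ge\alpha_*$. The steps $j<t$ with $\Sigma_j<\alpha_*$ therefore have total size $\sum\alpha_j\ge\alpha_*$. By the second inequality, $|\nabla Q(u^{(j)})|\ge1/4$ at each of them.

Since $\alpha_j\le1/B$, Taylor's theorem shows that every step increases $Q$ by at least $\alpha_j|\nabla Q(u^{(j)})|^2/2\ge0$. Hence

$$Q(u^{(t)})\ge-\kappa+\alpha_*/32=2\kappa.$$

Thus $U(w^{(t)})\ge1$, and Lemma 1 gives $\operatorname{dist}(x^{(t)},S)\ge1-2\delta$. $\square$
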